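# Almost sure duality for infinite linear programs on recurrent graphs

Claude

*Autonomous unpublished manuscript*

We study countably infinite linear programs whose matrix has finitely many nonzero entries in each row and column. Strong duality for these programs rests on a transversality condition at infinity. We show that this condition holds for almost all data when the graph of the matrix is recurrent. Multiply the coefficients by independent random factors with a smooth law, which may be arbitrarily close to one, and delete any variables that vanish on the whole feasible set. Almost surely, if the optimal value is finite, some dual solution satisfies transversality and its objective, summed along suitable cutoffs, equals that value. No bounds, discounting or interior points are required, and equality constraints are allowed.

For staircase inequalities with $\ell_i$ nonnegative coefficients linking stage $i$ to stage $i+1$, and bounded noise on those coefficients, almost sure dual attainment holds for all programs of finite value if and only if $\sum 1/\ell_i=\infty$. For bounded programs of this kind with summable costs, we also obtain a finite horizon error bound of the best possible order. The results are applied to production planning with capacity expansion.

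*Key words:* Infinite linear program, duality, transversality, shadow prices, random perturbation, recurrent network.

## 1. Introduction

This paper concerns the linear program

$$\text{(P)}\qquad \inf\ C(x)=\sum_j c_jx_j\quad\text{subject to}\quad Ax\succeq b,\quad x\in E,$$

and its transpose

$$\text{(D)}\qquad \sup\ \sum_r b_ry_r\quad\text{subject to}\quad A'y\le c,\quad y_r\ge0\ \ (r\text{ an inequality}).$$

There are countably many rows $r$ and variables $j$, and each row and column of $A$ has finitely many nonzero entries. The symbol $\succeq$ means $\ge$ in some rows and $=$ in the others. By default, $E$ is the set of $x\ge0$ with $\sum_j|c_j|x_j<\infty$. The precise form of (D) is given in Section 3. The leading case is the staircase system

$$A_{11}x_1\ge b_1,\qquad A_{i,i-1}x_{i-1}+A_{ii}x_i\ge b_i\quad(i=2,3,\dots),\tag{1}$$

where $x_i$ is the finite vector of decisions in stage $i$.

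Romeijn, Smith and Bean (1992) studied (1) with bounded variables and summable costs. They showed that there is no duality gap when the linking blocks $A_{i+1,i}$ are nonnegative. They also showed that a complementary pair of feasible solutions is then optimal if

$$\liminf_{N\to\infty}\,y_{N+1}'A_{N+1,N}x_N=0.\tag{2}$$

They verified this transversality condition for a production model with uniform excess capacity, and expected similar results for equipment replacement and capacity expansion. The condition can fail in very simple programs, such as

$$\min z_1\quad\text{subject to}\quad z_i-z_{i+1}\ge0,\quad z_i\ge \frac{i}{i+1},\quad 0\le z_i\le2 .$$

Here $z\equiv1$ is optimal. A dual solution of value 1 would be complementary to it. It would therefore put no weight on any row with a nonzero right-hand side, which is absurd.

Condition (2) goes back to Malinvaud (1953). It has been derived from growth, productivity or interiority assumptions by, among others, Grinold (1971), Evers (1973), Weitzman (1973) and Kamihigashi (2001). Romeijn and Smith (1998) give necessary and sufficient conditions for strong duality under a regularity condition, and show that optimal dual solutions are then shadow prices. Ghate (2015) works in pairs of sequence spaces chosen so that the relevant series converge and can be interchanged. The interior point route (Anderson and Nash, 1987) leads to multipliers that need not be sequences (Martin, Ryan and Stern, 2016). Each of these approaches requires quantitative control of the particular model at infinity.

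In finite dimensional conic programming, by contrast, strong duality holds for almost all data (Dür, Jargalsaikhan and Still, 2017). We ask whether this is true of (P). Our answer depends on the pattern of nonzero coefficients and not on their sizes. It is yes if the graph of $A$ is recurrent, and it can be no if the graph is transient.

Our approach is to read strong duality as Euler's identity. With the default $E$, the optimal value $C^*$ is homogeneous of degree one in $b$, and prices are its partial derivatives. One therefore expects $\sum b_ry_r=C^*$. However, prices only measure the effect of changing finitely many entries of $b$, and scaling finitely many entries can differ from scaling all of them. We show that a gradual scaling of finitely many entries is equivalent to a small change in $A$. On a recurrent graph, this change can be hidden in arbitrarily weak noise.

The device of slowly varying a symmetry is borrowed from proofs of the theorem of Mermin and Wagner (1966) in statistical mechanics. The use of two opposite deformations follows Pfister (1981), and Abbe et al. (2017) find a related dichotomy in an estimation problem. The estimate for shifts of a product measure is classical (Shepp, 1965). Perturbing an arbitrary instance at random is the viewpoint of Spielman and Teng (2004). We know of no earlier use of recurrence to establish duality for (P).

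The following assumptions are in force throughout.

**Assumption A.** $E$ is a convex Borel set of nonnegative sequences, each with $\sum_j|c_j|x_j<\infty$. Replacing finitely many coordinates of a member of $E$ by nonnegative numbers gives another member.

**Assumption B.** Each nonzero entry of $A$, in position $e=(r,j)$, has the form
$$a_e(\omega)=\bar a_e\exp(\sigma_e\omega_e),$$
where $\bar a_e\ne0$ and $\sigma_e\ge0$ are given. The $\omega_e$ are independent with a common density $p$. The function $\sqrt p$ is locally absolutely continuous on $\mathbb R$, and $F=4\int((\sqrt p)')^2<\infty$.

Assumption A allows terminal conditions, such as membership in a weighted $\ell^q$ space. Assumption B holds for the normal density. It also holds for $p(t)=\cos^2(\pi t/2)$ on $[-1,1]$, in which case small $\sigma_e$ give uniformly small relative changes. The vectors $b$ and $c$ are arbitrary and are not perturbed. The draw $\omega$ is made once and is known to the optimizer.

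In Section 2 we define recurrence and describe the rescaling. Section 3 treats weak duality and the existence of shadow prices. Section 4 contains the main theorem: on a recurrent graph, almost every program of finite value satisfies strong duality once its identically zero variables are deleted.

Section 5 specializes to (1) with nonnegative linking blocks, where the dual takes the form used by Romeijn, Smith and Bean. There we also prove a symmetric duality theorem and a finite horizon error bound. Section 6 shows that the conditions are sharp for staircase programs and for lattices. Section 7 gives the application.

## 2. Mathematical preliminaries

The *graph* of $A$ has a vertex for each row and each variable, and an edge $e=(r,j)$ for each nonzero entry. An edge is *random* if $\sigma_e>0$ and *fixed* otherwise.

A *cutoff* is a finitely supported function $\phi$ from the vertices to $[0,1]$ that takes equal values at the two ends of every fixed edge. Its *energy* is

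$$\mathcal D(\phi)=\sum_{e=(r,j)\text{ random}}\frac{(\phi_r-\phi_j)^2}{\sigma_e^2}.$$

A sequence of cutoffs $(\phi^k)$ is *exhausting* if its energies are bounded and, at each vertex, $\phi^k=1$ for all large $k$. We call the graph *recurrent* if an exhausting sequence exists.

Averaging widely spaced members of an exhausting sequence makes the energy arbitrarily small. By Dirichlet's principle, our definition is therefore the usual one for the electrical network with resistances $\sigma_e^2$ (Lyons and Peres, 2016, Chapter 2). If all $\sigma_e$ equal some $\sigma>0$, it says that simple random walk is recurrent on each component. This holds, for example, for every subgraph of $\mathbb Z^2$.

The components formed by the fixed edges will be called *clusters*. In a recurrent graph they are finite, since a cutoff is constant on each of them.

For a staircase program, let $\ell_i\ge1$ bound the number of nonzero entries of $A_{i+1,i}$. We always give these entries a common noise level $\sigma>0$. The entries of $A_{ii}$ may be random or fixed. For $L\le N$ put $H(L,N)=\sum_{i=L}^N1/\ell_i$. Define a cutoff, constant on the rows and variables of each stage, by

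$$\phi_i=1\ \ (i\le L),\qquad \phi_i-\phi_{i+1}=\frac1{\ell_iH(L,N)}\ \ (L\le i\le N),\qquad\phi_i=0\ \ (i>N).\tag{3}$$

Its energy is at most $1/(\sigma^2H(L,N))$. If $\sum1/\ell_i=\infty$, cutoffs of this form with $L\to\infty$ and $H(L,N)\ge1$ are exhausting. This is the recurrence criterion of Nash-Williams (1959).

Sets such as $\{\omega:C^*(\omega)<t\}$ are projections of Borel sets, and hence are universally measurable (Bertsekas and Shreve, 1978, Chapter 7). We use "measurable" in this sense. Below, $\|\cdot\|$ is the Euclidean norm.

**Lemma 2.1.** *Let $h,h^1,h^2,\dots$ be nonrandom finitely supported vectors indexed by the edges.*

(a) *If $f$ is measurable with values in an interval of length one, then*
$$|\mathbb Ef(\omega+h)-\mathbb Ef(\omega)|\le\tfrac12\sqrt F\,\|h\|.$$

(b) *Suppose $\|h^k\|\le t$ for all $k$ and, for each edge $e$, $h^k_e=0$ for all large $k$. If $Z$ is measurable and takes countably many values, then*
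$$\limsup_{k\to\infty}\Pr\{Z(\omega+h^k)\ne Z(\omega)\}\le\tfrac12\sqrt F\,t.$$

**Proof.** See Appendix. □

Write $X(\omega)$ for the feasible set of (P). Products such as $\phi b$ are taken coordinatewise.

**Lemma 2.2.** *Let $\phi$ be a cutoff, $0<\delta\le\frac12$ and $\psi^\pm=1\pm\delta\phi$. Put $h^\pm_e=\sigma_e^{-1}\log(\psi^\pm_j/\psi^\pm_r)$ on each random edge $e=(r,j)$, and $h^\pm_e=0$ on fixed edges. Then $\|h^\pm\|\le2\delta\sqrt{\mathcal D(\phi)}$. Moreover, every $x\in X(\omega+h^\pm)$ satisfies*

$$\psi^\pm x\in E,\qquad A(\omega)(\psi^\pm x)\succeq b\pm\delta\phi b.\tag{4}$$

**Proof.** Since $\psi^\pm\ge\frac12$, we have $|\log(\psi^\pm_j/\psi^\pm_r)|\le2\delta|\phi_j-\phi_r|$, which gives the bound on the norm. On every edge, random or fixed,
$$a_{rj}(\omega+h^\pm)=a_{rj}(\omega)\,\psi^\pm_j/\psi^\pm_r.$$
Multiplying row $r$ of $A(\omega+h^\pm)x\succeq b$ by $\psi_r^\pm$ gives the constraints in (4). Finally, $\psi^\pm x$ differs from $x$ in finitely many coordinates, so it lies in $E$. □

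We omit $\omega$ when it is fixed, and use the following notation.

- $C^*$: the infimum of $C$ over $X$.
- $C(x;\phi)=\sum_j\phi_jc_jx_j$ and $B(y;\phi)=\sum_r\phi_rb_ry_r$: the truncated objectives.
- $S(x,y;\phi)=\sum_r\phi_ry_r(Ax-b)_r+\sum_j\phi_j(c-A'y)_jx_j$: the complementarity term.
- $T(x,y;\phi)=\sum_{(r,j)}(\phi_j-\phi_r)\,y_ra_{rj}x_j$: the boundary term.

When $\phi$ is the indicator of the first $N$ stages of a staircase, we write $N$ in place of $\phi$. Thus $T(x,y;N)$ is the expression in (2).

## 3. Weak duality and shadow prices

Suppose $X\ne\emptyset$. A variable is *null* if it vanishes at every point of $X$. Deleting the null variables does not change (P), and we form the dual after doing so. Accordingly, let

$$Y=\{y:\ (A'y)_j\le c_j\text{ for every non-null }j,\ \ y_r\ge0\text{ for every inequality }r\}.$$

Expanding the definitions gives, for all $x$ and $y$,

$$C(x;\phi)-B(y;\phi)=S(x,y;\phi)+T(x,y;\phi).\tag{5}$$

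If $x\in X$ and $y\in Y$, every term of $S$ is nonnegative. We write $S(x,y)$ for the full sum, with $\phi\equiv1$. Complementary slackness means $S(x,y)=0$.

The term $T$ can be negative, and the unrestricted dual can then exceed the primal (Romeijn, Smith and Bean, 1992, Section 3). We exclude this by a condition of the type used by Romeijn and Smith (1998). Given an exhausting sequence $\Phi=(\phi^k)$, the dual is

$$(\mathrm D_\Phi)\qquad\sup\ B(y)=\limsup_{k\to\infty}B(y;\phi^k)$$

subject to

$$y\in Y,\qquad\liminf_{k\to\infty}T(x,y;\phi^k)\ge0\ \text{ for all }x\in X.$$

The last condition is automatic for (1) with nonnegative linking blocks and the cutoffs (3).

**Theorem 3.1.** *If $x\in X$ and $y$ is feasible for $(\mathrm D_\Phi)$, then $B(y)\le C(x)$.*

**Proof.** By dominated convergence, $C(x;\phi^k)\to C(x)$. Now apply (5). □

Suppose that $C^*$ is finite. Let $E^\circ$ be the set of $x\in E$ that vanish on the null variables. We call $y$ a *shadow price* if

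$$C(x)\ge C^*+y'\beta\quad\text{whenever }\beta\text{ has finite support},\ x\in E^\circ,\ Ax\succeq b+\beta.\tag{6}$$

**Lemma 3.2.** *Every shadow price $y$ lies in $Y$, and $S(x,y)\le C(x)-C^*$ for all $x\in X$.*

**Proof.** Fix $x\in X$. For an inequality $r$, let $\beta$ equal $-t$ in row $r$ and zero elsewhere. Letting $t\to\infty$ in (6) gives $y_r\ge0$.

Next let $d$ have finite support among the non-null variables, with $x+d\ge0$. Let $s$ agree with $Ax-b$ on a finite set of rows and vanish elsewhere. Applying (6) to $x+d$ and $\beta=Ad+s$ gives
$$C(x)-C^*\ge y's-(c-A'y)'d.$$
Taking $d$ to be a large multiple of a unit vector shows that $y\in Y$. Taking $d=-x$ on a finite set shows that every finite partial sum of $S(x,y)$ is at most $C(x)-C^*$. □

**Lemma 3.3.** *If all clusters are finite, then a shadow price exists for almost every $\omega$ at which $C^*$ is finite.*

**Proof.** See Appendix. □

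These two lemmas say nothing about the value of the dual objective. That is where recurrence is needed.

## 4. Strong duality

We first prove an approximate form of Euler's identity.

**Lemma 4.1.** *Let $\phi$, $\delta$ and $h^\pm$ be as in Lemma 2.2, and let $C^*=C^*(\omega)$ be finite. Suppose that for both signs there is $x^\pm\in X(\omega+h^\pm)$ with*
$$C(x^\pm)\le C^*+\delta^2,\qquad|C(x^\pm)-C(x^\pm;\phi)|\le\delta^2.$$
*Then every shadow price $y$ at $\omega$ satisfies $|B(y;\phi)-C^*|\le2\delta$.*

**Proof.** By (4) and the convexity of $E$, the average of $\psi^+x^+$ and $\psi^-x^-$ lies in $X(\omega)$. Both vectors are nonnegative, so both vanish on the variables that are null at $\omega$. We may therefore apply (6) to $\psi^\pm x^\pm$ with $\beta=\pm\delta\phi b$. This gives

$$\begin{aligned}
C^*\pm\delta B(y;\phi)&\le C(x^\pm)\pm\delta C(x^\pm;\phi)\\
&\le(1\pm\delta)C(x^\pm)+\delta^3\\
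&\le(1\pm\delta)C^*+2\delta^2.
\end{aligned}$$

Hence $\pm(B(y;\phi)-C^*)\le2\delta$. □

We can now state our principal result.

**Theorem 4.2.** *Suppose the graph is recurrent. Every exhausting sequence has a nonrandom subsequence $\Phi=(\phi^k)$ such that the following holds for almost every $\omega$ at which $C^*$ is finite. A shadow price exists, and every shadow price $y$ lies in $Y$ and satisfies*

$$\lim_{k\to\infty}B(y;\phi^k)=C^*,\tag{7}$$

$$0\le\lim_{k\to\infty}T(x,y;\phi^k)\le C(x)-C^*\quad\text{for all }x\in X.\tag{8}$$

*In particular, $(\mathrm D_\Phi)$ attains its optimum at $y$, with value $C^*$. If $x^*$ is optimal for* (P), *then $x^*$ and $y$ are complementary and $T(x^*,y;\phi^k)\to0$.*

**Proof.** Start with an exhausting sequence $(\phi^k)$ whose energies are at most $D$. Number the variables $1,2,\dots$, and fix $0<\delta\le\frac12$.

We define a measurable function $Z$ with countably many values. If $C^*(\omega)$ is not finite, let $Z(\omega)=\infty$. Otherwise let $Z(\omega)=(n,m)$. Here $n$ is the least integer with $n\delta^2>C^*(\omega)$, and $m$ is the least nonnegative integer for which some $x\in X(\omega)$ satisfies

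$$C(x)<n\delta^2,\qquad\sum_{j>m}|c_j|x_j\le\delta^2.\tag{9}$$

Such an $m$ exists by Assumption A.

Let $h^{k,\pm}$ be the shifts of Lemma 2.2 for $\phi^k$ and $\delta$. Their norms are at most $2\delta\sqrt D$, and on each edge they vanish for all large $k$. Let $G_k(\delta)$ be the event that

- $C^*(\omega)$ is finite,
- $Z(\omega+h^{k,+})=Z(\omega+h^{k,-})=Z(\omega)$, and
- $\phi^k_j=1$ for all $j\le m(\omega)$.

The probability that $C^*$ is finite and the third condition fails tends to zero. Lemma 2.1(b) therefore gives

$$\limsup_{k\to\infty}\Pr\big(\{C^*\text{ finite}\}\setminus G_k(\delta)\big)\le2\delta\sqrt{FD}.\tag{10}$$

On $G_k(\delta)$, each of the two sets $X(\omega+h^{k,\pm})$ contains a point satisfying (9) with the integers $n$ and $m$ that belong to $\omega$. Since $n\delta^2\le C^*(\omega)+\delta^2$, these points meet the hypotheses of Lemma 4.1. Thus $|B(y;\phi^k)-C^*|\le2\delta$ on $G_k(\delta)$, simultaneously for all shadow prices $y$.

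By (10), we can choose $k_1<k_2<\cdots$ with
$$\Pr\big(\{C^*\text{ finite}\}\setminus G_{k_l}(2^{-l})\big)\le2^{-l}\big(2\sqrt{FD}+1\big).$$
The Borel–Cantelli lemma gives (7) along this subsequence.

Shadow prices exist by Lemma 3.3 and lie in $Y$ by Lemma 3.2. Passing to the limit in (5) gives
$$\lim_kT(x,y;\phi^k)=C(x)-C^*-S(x,y).$$
Lemma 3.2 now yields (8) and the assertions about $x^*$. Optimality of $y$ follows from Theorem 3.1. □

**Remarks.** (a) For a staircase with bounded $\ell_i$, the indicators of the first $N$ stages are exhausting. Along a nonrandom sequence of horizons, (7) then concerns the ordinary partial sums of the dual objective, and (8) concerns the expression in (2). This holds with equality rows and with coefficients of either sign.

(b) Null variables must be deleted. Consider minimizing $-\sum2^{-i}x_i$ subject to $-x_1\ge0$ and $4x_i-x_{i+1}\ge0$, so that $X=\{0\}$. Perturb only the linking coefficients, by factors of at least $\frac12$. The undeleted dual requires $y\ge0$ and $y_i\ge2^{-i}+2y_{i+1}$. This forces $y_1\ge N/2$ for every $N$, so that dual is infeasible. In a program with upper bounds, deletion amounts to resetting the bound of each null variable to zero.

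## 5. Staircase programs

In this section the program has the form (1) with $A_{i+1,i}\ge0$ for all $i$, and $E$ is the default set. By (5),

$$B(y;N)\le C(x;N)\qquad(x\in X,\ y\in Y,\ N\ge1).\tag{11}$$

We call the program *bounded* if its rows include fixed bounds $-x_i\ge-u_i$ and
$$\Gamma=\sum_i|c_i|'u_i<\infty,$$
where $|c_i|$ is taken coordinatewise. These are the boundedness and summability assumptions of Romeijn, Smith and Bean (1992). We write $C^*(N)$ for the value of the finite program formed by the first $N$ stages. For a feasible bounded program, $X$ is compact, $C^*$ is attained, and $C^*(N)\to C^*$ (Schochetman and Smith, 1992).

The first result involves neither cutoffs nor a side condition in the dual.

**Theorem 5.1.** *Suppose $\sum1/\ell_i=\infty$. For almost every $\omega$ at which $C^*$ is finite,*

$$\max_{y\in Y}\ \limsup_{N\to\infty}\sum_{i=1}^Nb_i'y_i=C^*.\tag{12}$$

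*Every shadow price attains the maximum and satisfies* (2) *with every optimal $x$. If the program is bounded, this applies to every accumulation point of optimal dual solutions of the finite programs.*

**Proof.** By (11), no $y\in Y$ has value above $C^*$. Apply Theorem 4.2 to an exhausting sequence of cutoffs (3) with $L\to\infty$. For such a cutoff, $B(y;\phi)$ is a convex combination of the sums $B(y;i)$ with $L\le i\le N$, the weights being $\phi_i-\phi_{i+1}$. Thus (7) gives $\limsup_NB(y;N)\ge C^*$ for every shadow price. In the same way, $T(x,y;\phi)$ is a convex combination of the nonnegative numbers $T(x,y;i)$, so (8) gives (2).

Now let the program be bounded, and let $y(N)$ be dual optimal for the first $N$ stages. For $x$ and $\beta$ as in (6) and all large $N$, finite dimensional duality gives
$$C(x;N)\ge C^*(N)+y(N)'\beta.$$
Taking limits shows that every accumulation point of the $y(N)$ is a shadow price. □

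Since Theorem 4.2 requires no bounds, it applies equally to the dual program. This gives a counterpart of the symmetric duality theorem of finite linear programming.

**Theorem 5.2.** *Suppose $\sum1/\ell_i=\infty$. The following holds for almost every $\omega$. Suppose the systems*
$$Ax\ge b,\ x\ge0\qquad\text{and}\qquad A'y\le c,\ y\ge0$$
*each have a coordinatewise positive solution with absolutely convergent objective. Then they have complementary solutions $x^*$ and $y^*$ that satisfy* (2) *and*
$$\liminf_{N\to\infty}C(x^*;N)=C^*=\limsup_{N\to\infty}B(y^*;N).$$
*For these two objectives, $x^*$ and $y^*$ are optimal among all solutions of their systems.*

**Proof.** Let $B^*$ be the supremum of the dual objective over those solutions for which it converges absolutely. By (11), $B^*\le C^*$ and both are finite.

The program of minimizing $-b'y$ subject to $-A'y\ge-c$ has the same graph and noise as (P). Neither program has null variables. Apply Theorem 4.2 to (P) with cutoffs (3), and then to this program along a further subsequence. We obtain solutions $y^*$ and $x^*$ of the two systems with
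$$B(y^*;\phi^k)\to C^*,\qquad C(x^*;\phi^k)\to B^*.$$
For this pair, the left side of (5) tends to $B^*-C^*\le0$, while both terms on the right are nonnegative. Hence $B^*=C^*$, the pair is complementary, and (2) holds.

The inequality $B(y;N)\le C(x;N)$ holds for all solutions of the two systems. Every primal solution therefore has $\liminf_NC(x;N)\ge B^*$, and every dual solution has $\limsup_NB(y;N)\le C^*$. The averaging argument of Theorem 5.1 gives equality for $x^*$ and $y^*$. □

Without noise, $C^*(N)$ can approach $C^*$ arbitrarily slowly. To see this, replace $i/(i+1)$ in the example of Section 1 by any sequence increasing to 1. With noise there is a rate that does not depend on $b$ or on the sizes of the entries of $A$. Put $\Gamma_L=\sum_{i>L}|c_i|'u_i$.

**Theorem 5.3.** *For every bounded program and all $L\le N$,*
$$\mathbb E\big[\,|C^*-C^*(N)|\,;\ X\ne\emptyset\,\big]\le\Gamma_L+\frac{\Gamma\sqrt F}{\sigma\sqrt{H(L,N)}}.$$

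**Proof.** Apply Lemma 2.2 to the cutoff (3), with $\delta=\frac12$ and the minus sign. Write $\psi=1-\phi/2$ and $\tilde\omega=\omega+h^-$. Since $\psi_i\le\psi_{i+1}$, the shift can only decrease the linking coefficients, and it leaves the others unchanged. Thus $X(\tilde\omega)\subseteq X(\omega)$.

Let $f=C^*$ when $X\ne\emptyset$, and let $f=\Gamma+\max_{0\le x\le u}C(x)$ otherwise. Then $f$ takes values in an interval of length $2\Gamma$, and $f(\tilde\omega)\ge f(\omega)$ for all $\omega$. We claim that when $X(\omega)\ne\emptyset$,

$$|C^*-C^*(N)|\le\Gamma_L+f(\tilde\omega)-f(\omega),\tag{13}$$

where the left side is evaluated at $\omega$.

Truncating an optimal solution gives $C^*(N)-C^*\le\Gamma_L$. If $X(\tilde\omega)=\emptyset$, then $C^*-C^*(N)\le\Gamma\le f(\tilde\omega)-f(\omega)$.

Otherwise, let $\tilde x$ be optimal at $\tilde\omega$. Let $x^N$ be optimal for the first $N$ stages at $\omega$, extended by zero. Since $\phi$ is nonincreasing and vanishes beyond stage $N$, nonnegativity of the linking blocks gives $A(\omega)(\phi x^N)\ge\phi b$. Together with (4), this shows that
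$$x=\psi\tilde x+\tfrac12\phi x^N\in X(\omega).$$
The vector $x$ agrees with $\frac12(\tilde x+x^N)$ in the first $L$ stages, and differs from it by at most $u_i/2$ in each later stage $i$. Hence
$$2C^*(\omega)\le C^*(\tilde\omega)+C^*(N)+\Gamma_L,$$
which completes the proof of (13).

Take expectations, using $f(\tilde\omega)\ge f(\omega)$ on the infeasible event. The result follows from Lemma 2.1(a) and $\|h^-\|\le1/(\sigma\sqrt{H(L,N)})$. □

For bounded $\ell_i$ and geometrically decreasing $\Gamma_L$, the bound is $O(N^{-1/2})$.

The restriction on $\ell_i$ disappears if everything carried out of a stage is subject to one common shock. This covers stages that grow exponentially, as on a scenario tree.

**Corollary 5.4.** *Suppose instead that the blocks $A_{ii}$ are fixed and each block $A_{i+1,i}$ is multiplied by a single factor $e^{\sigma\omega_i}$, where the $\omega_i$ are independent with density $p$. Then Theorems 5.1 and 5.3 hold with every $\ell_i$ replaced by 1, whatever the sizes of the stages.*

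**Proof.** Independence of the entries was used only in applying Lemma 2.1 and in Step 1 of the proof of Lemma 3.3. For cutoffs constant on stages, Lemma 2.2 now holds with one shift $\sigma^{-1}\log(\psi_i^\pm/\psi_{i+1}^\pm)$ per stage. Its norm bound is the one for $\ell_i=1$.

For Step 1, let a variable $j$ of stage $i$ occur in a row $r$ of stage $i+1$, and fix all factors except $\omega_i$. The set $X$ increases with $\omega_i$. Almost surely, $\omega_i$ is not the infimum of the values at which some feasible $x$ has $x_j>0$. So if $j$ is non-null, some $x$ with $x_j>0$ is feasible at a smaller value of $\omega_i$. This $x$ lies in $X(\omega)$ and has positive slack in row $r$, as Step 1 requires. □

## 6. Sharpness of the conditions

In this section we assume $|\omega_e|\le1$. We first show that the divergence condition of Theorem 5.1 is necessary, even for bounded programs.

**Theorem 6.1.** *Suppose $\sum1/\ell_i<\infty$, and let $0<\eta<1$. There is a bounded program* (1), *with $\ell_i$ positive linking entries at stage $i$ and all other entries fixed, for which the following holds with probability at least $1-\eta$. The program is feasible, it has no null variables, and no $y\in Y$ satisfies $\limsup_NB(y;N)=C^*$.*

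**Proof.** Stage $i$ has variables $z_i$ and $w_{i1},\dots,w_{i\ell_i}$. Minimize $z_1$ subject to upper bounds and

$$z_i\ge d_i,\qquad z_i-w_{ik}\ge0,\qquad\frac1{\ell_i}\sum_{k=1}^{\ell_i}\xi_{ik}w_{ik}-z_{i+1}\ge0,\tag{14}$$

where $\xi_{ik}=e^{\sigma\omega_{ik}}/\mathbb Ee^{\sigma\omega_{ik}}$. Let $\rho_i$ be the average of $\xi_{i1},\dots,\xi_{i\ell_i}$, and let $R_i=\rho_1\cdots\rho_{i-1}$. Every feasible solution has $z_i\le R_iz_1$.

The $\rho_i$ are independent, lie in $[e^{-2\sigma},e^{2\sigma}]$, and have mean 1 and variance $O(1/\ell_i)$. Hence $\sum(\rho_i-1)$ and $\sum(\rho_i-1)^2$ converge almost surely, and $R_i$ tends to a limit $R\in(0,\infty)$.

By Egorov's theorem, there are a constant $M$ and an event $\Omega_0$ of probability at least $1-\eta$ on which $R_i/R\to1$ uniformly and $1/M\le R_i/R\le M$ for all $i$. Give every variable the upper bound $M+1$, and set
$$d_i=\frac i{i+1}\,\inf_{\Omega_0}\frac{R_i}R.$$
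These data are nonrandom, and $d_i\to1$.

On $\Omega_0$, the point $x^*$ with $z_i=w_{ik}=R_i/R$ is feasible and positive. It is optimal, because every feasible solution has $z_1\ge d_i/R_i\to1/R$. Thus $C^*=1/R>0$.

Suppose $y\in Y$ has $\limsup_NB(y;N)=C^*$. Then (5) forces $S(x^*,y)=0$. But every row with a nonzero right-hand side is slack at $x^*$. So $B(y;N)=0$ for all $N$, a contradiction. □

The same construction shows that Theorem 5.3 with $L=1$ has the right order in the worst case.

**Theorem 6.2.** *There is an absolute constant $\kappa>0$ with the following property. For every $0<\sigma\le1$, every sequence $(\ell_i)$ and every $N$, some bounded program with nonnegative linking blocks, $\Gamma=1$ and $\Gamma_1=0$ satisfies*
$$\mathbb E\big[\,C^*-C^*(N)\,;\ X\ne\emptyset\,\big]\ge\frac{\kappa}{1+\sigma\sqrt{H(1,N)}}.$$

**Proof.** In (14), take $d_{N+1}=d$ and all other $d_i=0$. Bound the variables of stage $i$ by $e^{2(i-1)}$. Then $C^*(N)=0$. If $R_{N+1}\ge d$, the program is feasible and $C^*=d/R_{N+1}$.

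We have $|\log\rho_i|\le e^2|\rho_i-1|$ and $|\xi_{ik}-1|\le e^2\sigma$. The variance of $\log R_{N+1}$ is therefore at most $s^2$, where $s=e^4\sigma\sqrt{H(1,N)}$. By Chebyshev's inequality, $\log R_{N+1}$ lies in an interval of length $4s$ with probability at least $3/4$. Some interval of length one therefore has probability at least $3/(4(1+4s))$. Choose $\log d$ to be its left endpoint. When $\log R_{N+1}$ falls in this interval, the program is feasible and $C^*\ge1/e$. □

Finally, Theorem 4.2 can fail on a transient graph even when every coefficient is random.

**Theorem 6.3.** *Let $G$ be a locally finite bipartite graph that contains a transient tree. There is a program whose graph is contained in $G$, with $\sigma_e=\sigma>0$ on all edges and a terminal set $E$ satisfying Assumption A, such that $b=0$ and, almost surely, $0<C^*<\infty$ and no variable is null. In particular, there is almost surely a duality gap.*

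**Proof.** Root the tree at a variable $o$. By transience, it carries a unit flow directed from $o$ to infinity with $\sum_v\theta_v^2<\infty$, where $\theta_v$ is the flow entering $v$ and $\theta_o=1$ (Lyons and Peres, 2016, Chapter 2). Discard the vertices with $\theta_v=0$. For each row $r$, with parent $g$ and children $j$, impose
$$\theta_re^{\sigma\omega_{rg}}x_g-\sum_j\theta_je^{\sigma\omega_{rj}}x_j\ge0.$$

Let $M_n(x)=\prod_jx_j^{\theta_j}$, the product being over the variables at depth $2n$. The exponents sum to one, so $M_n$ is concave. Hence
$$E=\{x\ge0:\ \liminf_nM_n(x)\ge1\}$$
satisfies Assumption A for the objective $x_o$, which we minimize.

Apply the inequality of arithmetic and geometric means in each row, raise it to the power $\theta_r$, and multiply over the rows of depth less than $2n$. This gives
$$M_n(x)\le x_oe^{W_n},\qquad W_n=\sigma\sum_r\Big(\theta_r\omega_{rg}-\sum_j\theta_j\omega_{rj}\Big).$$
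Equality holds when $x_j=x_ge^{\sigma(\omega_{rg}-\omega_{rj})}$ throughout, and such a vector satisfies all rows.

The summands of $W_n$ are independent, have mean zero, and have summable variances. So $W_n$ converges almost surely to a finite limit $W$. It follows that $C^*=e^{-W}$, attained at a positive point. Since $b=0$, every dual objective value is zero. □

The lattice $\mathbb Z^3$ contains a transient tree (Thomassen, 1992). Thus, with terminal conditions allowed and a common level of bounded noise, almost sure strong duality holds for all programs of finite value on subgraphs of $\mathbb Z^d$ exactly when $d\le2$.

## 7. An application to production and capacity planning over an infinite horizon

In period $i$, a firm chooses vectors of production levels $P_i$, inventories $I_i$, machine purchases $V_i$ and machine stocks $K_i$. Its problem is

$$\text{(Q)}\qquad\inf\ \sum_{i=1}^\infty\alpha^{i-1}(k_i'P_i+g_i'I_i+f_i'V_i)$$

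subject to

$$\Lambda_iI_{i-1}+G_iP_i-I_i\ge d_i,$$

$$\Theta_iK_{i-1}+V_i-K_i\ge0,$$

$$K_i-U_iP_i\ge0,\qquad V_i\le\bar V_i\qquad(i=1,2,\dots),$$

with all variables nonnegative and $I_0=K_0=0$. Here $\alpha>0$ is a discount factor and $d_i$ is demand. The matrix $G_i$ gives net outputs, and $U_i$ gives machine requirements. The nonnegative matrices $\Lambda_i$ and $\Theta_i$ hold the survival rates of goods and machines, with at most one nonzero entry per column.

**Assumptions.**

(i) The costs are nonnegative.

(ii) The number of products and machine types in period $i$ is $O(i\log i)$.

(iii) The nonzero survival rates are perturbed as in Assumption B, with a common $\sigma>0$.

Assumption (ii) permits a new machine vintage in every period, with no vintage ever retired. The model therefore includes equipment replacement under technological change. We assume no excess capacity and no bounds on demands, costs or productivity.

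**Theorem 7.1.** *Under* (i)–(iii), *the following holds almost surely. If* (Q) *has a feasible plan of finite cost, then its dual* (12), *formed after deleting null variables, has an optimal solution whose value is that of* (Q). *This solution can be chosen so that its product prices $w_i$ and machine prices $q_i$ satisfy, for every optimal plan,*
$$\liminf_{N\to\infty}\big(w_{N+1}'\Lambda_{N+1}I_N+q_{N+1}'\Theta_{N+1}K_N\big)=0.$$

**Proof.** The program has the form (1), and its linking entries are the survival rates. By (ii), we may take $\ell_i=O(i\log i)$, so $\sum1/\ell_i=\infty$. By (i), the value is finite whenever some feasible plan has finite cost. Apply Theorem 5.1. □

Assumption (iii) cannot be omitted. Take one product and one machine type, with $\Lambda_i=0$, $\Theta_i=G_i=U_i=1$ and $d_i=i/(i+1)$. Let $\bar V_1=2$ and $\bar V_i=0$ for $i>1$, and let $V_1$ be the only cost. The plan $V_1=K_i=P_i=1$, $I_i=0$ is optimal and leaves slack in every row with a nonzero right-hand side. As in Section 1, no dual solution has value 1.

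## 8. Conclusions

On a recurrent graph, transversality holds for almost all coefficient values, provided that the optimal value is finite and null variables are deleted. For staircase programs with nonnegative linking blocks and bounded noise, the exact threshold is divergence of $\sum1/\ell_i$. For bounded programs, the same series controls the expected error of finite horizon approximation.

These are statements about the perturbed program. They do not assert duality for the nominal data, and they do not guarantee that the perturbed program is feasible. We have also not determined whether every transient graph carries a counterexample.

## Appendix

**Proof of Lemma 2.1.** (a) Let $q=\sqrt p$ and $q_t=q(\cdot-t)$. Then
$$\|q_t-q\|_{L^2}\le|t|\,\|q'\|_{L^2}=\tfrac12|t|\sqrt F.$$
Let $Q^2$ and $Q_h^2$ be the joint densities of $\omega$ and $\omega+h$ on the support of $h$. The numbers $\gamma_e=\int q_{h_e}q$ lie in $[0,1]$, so
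$$\|Q_h-Q\|_{L^2}^2=2-2\prod_e\gamma_e\le\sum_e(2-2\gamma_e)\le\tfrac14F\|h\|^2.$$
By the Cauchy–Schwarz inequality, the total variation distance between the laws of $\omega$ and $\omega+h$ is
$$\tfrac12\int|Q_h^2-Q^2|\le\|Q_h-Q\|_{L^2}.$$
This proves (a).

(b) Given $\varepsilon>0$, choose $\tilde Z$ depending on finitely many coordinates with $\Pr\{Z\ne\tilde Z\}\le\varepsilon$. For large $k$, we have $\tilde Z(\omega+h^k)=\tilde Z(\omega)$ identically. So if $Z(\omega+h^k)\ne Z(\omega)$, then $Z$ and $\tilde Z$ differ at $\omega$ or at $\omega+h^k$. By (a), this has probability at most $2\varepsilon+\frac12\sqrt F\,t$. □

**Proof of Lemma 3.3.** Call a row *flexible* if it has a random coefficient on a non-null variable, and *rigid* otherwise. Let $\mathbf 1_r$ be the unit vector of row $r$.

*Step 1. Almost surely, for each flexible row $r$ there are $x^\pm\in E^\circ$ and $t^\pm>0$ with $Ax^\pm\succeq b\pm t^\pm\mathbf 1_r$.*

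Fix a random edge $e=(r,j)$. Let $K$ be the set of $x\in E$ that have $x_j>0$ and satisfy all rows other than $r$. On $K$, put
$$\lambda(x)=\Big(b_r-\sum_{l\ne j}a_{rl}x_l\Big)\Big/x_j,$$
so that $(Ax-b)_r=(a_e-\lambda(x))x_j$.

The quantities $\inf_K\lambda$ and $\sup_K\lambda$ are measurable and do not depend on $\omega_e$. Since the law of $a_e$ has no atoms, almost surely $a_e$ equals neither of them. Discard the exceptional event for each of the countably many random edges.

Suppose now that $j$ is non-null, so that $K$ meets $X$. Then $\inf_K\lambda<a_e$, and some $x^+\in K$ has a positive residual in row $r$. If $r$ is an inequality, then $x^+\in X$ and we take $x^-=x^+$. If $r$ is an equality, then also $a_e<\sup_K\lambda$, and some $x^-\in K$ has a negative residual. A proper convex combination of $x^+$ and $x^-$ then lies in $X$, so both belong to $E^\circ$.

*Step 2. Prices for the flexible rows.*

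Delete the null variables. Let $A_1$ and $b_1$ denote the flexible part of the system, and let $X_0$ be the set of $x\in E^\circ$ that satisfy the rigid rows. For finitely supported $\beta$ indexed by the flexible rows, put
$$v(\beta)=\inf\{C(x):x\in X_0,\ A_1x\succeq b_1+\beta\}.$$
This function is convex, and $v(0)=C^*$ is finite. By Step 1 and convexity, $v<\infty$ near 0 on every line through 0. Hence $v$ never takes the value $-\infty$, and its directional derivative at 0 is finite and sublinear.

The Hahn–Banach theorem gives a linear functional below this derivative. A linear functional on the finitely supported vectors is a sequence, say $y^1$. Thus

$$C(x)\ge C^*+(y^1)'\beta\quad\text{whenever }x\in X_0,\ A_1x\succeq b_1+\beta.\tag{15}$$

*Step 3. Prices for the rigid rows.*

Put $\tilde c=c-A_1'y^1$. Each rigid row lies in the same cluster as all its remaining variables. For a cluster $J$, consider the finite program of minimizing $\tilde c_J'\xi$ over $\xi\ge0$, subject to the rigid rows of $J$.

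Fix $\bar x\in X$. Its restriction $\bar x_J$ is feasible for this finite program. For any feasible $\xi$, let $d$ be the finitely supported change that replaces $\bar x_J$ by $\xi$. Applying (15) to $\bar x+d$ and $\beta=A_1d$ gives
$$C(\bar x)+\tilde c_J'(\xi-\bar x_J)\ge C^*.$$
The finite program is therefore bounded below. It has an optimal solution $\xi^J$ and an optimal dual solution $y^J$. Let $y$ consist of $y^1$ and all the $y^J$.

To verify (6), let $x\in E^\circ$ and $Ax\succeq b+\beta$, where $\beta$ has finite support. Write $\beta_1$ for its flexible part and $\beta_J$ for its part on the rigid rows of $J$. Let $d$ replace $x_J$ by $\xi^J$ in each of the finitely many clusters with $\beta_J\ne0$. Then $x+d\in X_0$, and (15), applied with $\beta_1+A_1d$, gives
$$C(x)+\tilde c'd\ge C^*+(y^1)'\beta_1.$$
In each of these clusters, finite dimensional duality gives
$$\tilde c_J'x_J\ge(y^J)'(b_J+\beta_J)=\tilde c_J'\xi^J+(y^J)'\beta_J.$$
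Hence $-\tilde c'd\ge\sum_J(y^J)'\beta_J$. Adding the two inequalities yields $C(x)\ge C^*+y'\beta$. □
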